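\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hom}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Clip}{\mathcal{P}}
\newcommand{\Adm}{\mathcal{U}_M}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}
\title{A Contraction Threshold for Least-Squares Value Iteration under Finite-Step Lyapunov Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
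We study least-squares value iteration for deterministic discrete-time systems in which every admissible input block must contract a finite-step control Lyapunov function. This constraint stabilizes the plant, and we ask whether it can also stabilize the iteration. Suppose that the Lyapunov function is quadratic and that each block reduces the associated norm on $\R^n$ by a factor $a\le1/\lambda_n$, where $\lambda_n\sim\sqrt{2n/\pi}$ is the projection constant of Euclidean space. Take any discount factor below one and any finite-dimensional linear space of continuous functions that are smooth near the origin. We construct sample states and weights, independent of the plant and the cost, for which the iterates remain bounded whichever admissible blocks the solver returns. With exact minimization they converge geometrically. The threshold does not depend on the number of features. It is sharp for polynomials of every degree $d\ge1$: above it, for discount factors near one, no samples and weights give this boundedness guarantee for the unclipped iteration. For $d\le2$ it is also sharp under exact minimization. For polynomials, the error of the limit exceeds the best uniform approximation error by at most a factor $\exp(O(\log^3d))$.
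\end{abstract}

\section{Introduction}
We give conditions under which a Lyapunov constraint on the control inputs makes fitted value iteration stable. Noroozi~\cite{Noroozi26} restricts a discounted optimal control problem to blocks of $M$ inputs over which a finite-step control Lyapunov function (fs-CLF)~\cite{NGGW} decreases. The plant is then stable whichever admissible blocks are applied. The optimal value function is approximated by repeated weighted least-squares fits at sample states~\cite[Algorithm~2]{Noroozi26}. The error estimates given there use the uniform error of each fit, and the experiments use equal weights and four iterations. Convergence of the iteration and the choice of samples and weights are not addressed.

The difficulty is that a least-squares fit can amplify errors, so that value iteration diverges~\cite{Boyan,TVR}. The standard sufficient condition asks that the discount factor times the supremum norm of the fitting operator be less than one. For polynomials, this norm tends to infinity with the degree for every choice of samples and weights, by the Kharshiladze--Lozinski theorem~\cite{Cheney}. The fs-CLF offers a different source of contraction, since the target at a state depends only on values closer to the origin. A global fit, however, carries errors back towards the origin. We show that suitable weights suppress this effect.

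Earlier guarantees restrict the approximation, depend on the size of the fitting operator, or use the dynamics. Gordon~\cite{Gordon} proves convergence for averaging approximations, a class that excludes general polynomial regression. Winnicki et al.~\cite{Winnicki} compensate for the norm of the fitting operator by lookahead and rollout in approximate policy iteration. The horizon they require grows with that norm and as the discount factor approaches one. In contrast, our condition involves only the contraction per block and the state dimension.

Perdomo et al.~\cite{Perdomo} characterize fitted iteration for a fixed policy through the stability of a matrix, and Lee and Lim~\cite{Lee} use a joint spectral radius for linear Q-learning. These criteria apply to a given system and a given sampling distribution. Kolter~\cite{Kolter} and van der Laan and Kallus~\cite{Laan} choose stabilizing weights for a fixed policy from its transition law. Our weights serve all plants and all admissible policies at once.

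Several ingredients come from earlier work. Boyan and Moore~\cite{Boyan} fit values outwards from the goal, and Kumar et al.~\cite{Kumar} reduce the weight of targets with large accumulated error. De Farias and Van Roy~\cite{dFVR} use Lyapunov-weighted norms in approximate linear programming. We use the designs of Kiefer and Wolfowitz~\cite{KW}, applied to reinforcement learning in~\cite{LSW}, and the spaces of leading Taylor forms of de Boor and Ron~\cite{dBR}. Averaging over directions is the classical way to compute the projection constant $\lambda_n$~\cite{Grunbaum,Defant}.

For linear spaces of features that are smooth near the origin, we first reduce the construction of stabilizing weights to separate fitting problems for homogeneous Taylor forms. For a quadratic fs-CLF, we then show that the linear forms are the worst case. This gives the threshold $a\le1/\lambda_n$ for any number of features and any discount factor below one. For polynomials of every degree and discount factors near one, we prove that it cannot be raised if the unclipped iterates are to be bounded for arbitrary admissible blocks. Under exact minimization we prove this for degrees one and two. Finally, for $n\ge2$ and high degree, we show that equal weights on many uniform samples admit an unstable unclipped iteration, however strong the contraction.

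\section{Preliminaries}
\subsection{Notation}
Let $\norm{\cdot}$ be a norm on $\R^n$, $\B_t=\{x:\norm{x}\le t\}$, and $|W|_t=\sup_{\B_t}|W|$. The norm of $L^2(\mu)$ is $\norm{\cdot}_\mu$. The polynomials of degree at most $d$ form the space $\F_d$. The homogeneous polynomials of degree $j$ form $\Hom_j$, of dimension $D_j=\binom{n+j-1}{j}$. With $\sigma$ the uniform probability measure on the Euclidean unit sphere, put
\begin{equation}\label{eq:lambda}
\lambda_n:=n\int|v_1|\,d\sigma(v)
=\frac{2\,\Gamma(n/2+1)}{\sqrt\pi\,\Gamma((n+1)/2)}.
\end{equation}
Thus $\lambda_1=1$, $\lambda_2=4/\pi$ and $\lambda_3=3/2$. Watson's bounds $x+\frac14\le\Gamma(x+1)^2/\Gamma(x+\frac12)^2\le x+\frac1\pi$, $x\ge0$~\cite{Watson}, give
\begin{equation}\label{eq:watson}
(2n+1)/\pi\le\lambda_n^2\le(2n+2)/\pi .
\end{equation}

\subsection{System description and Lyapunov constraint}
We use the setting of~\cite{Noroozi26}. The plant is $x^+=g(x,u)$, with continuous $g$, a closed state constraint set $\mathcal X$ and a compact input set $\mathcal U$. A block $\bu\in\mathcal U^M$ steers $\xi$ to $F_M(\xi,\bu)$ at cost $L(\xi,\bu)$. The admissible set $\Adm(\xi)$ consists of the blocks that respect $\mathcal X$, prescribed bounds on the intermediate states, and the fs-CLF condition $V(F_M(\xi,\bu))\le\rho(V(\xi))$.

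\begin{assumption}[Standing assumptions]\label{ass:standing}
The value function is approximated on the sublevel set $\B_1\subseteq\mathcal X$ of $V$. There are $a\in(0,1)$ and $\bar L<\infty$ such that, for every $\xi\in\B_1$, the set $\Adm(\xi)$ is nonempty and all its elements satisfy
\begin{equation}\label{eq:contract}
\norm{F_M(\xi,\bu)}\le a\norm{\xi},\qquad 0\le L(\xi,\bu)\le\bar L .
\end{equation}
\end{assumption}

We call such a problem \emph{$a$-contractive}. For $V(x)=x^\top Px$ and $\rho(s)=a^2s$, a linear change of coordinates gives~\eqref{eq:contract} in the Euclidean norm. For $\gamma\in(0,1)$, let
\[
(\T W)(\xi)=\inf_{\bu\in\Adm(\xi)}\{L(\xi,\bu)+\gamma W(F_M(\xi,\bu))\}.
\]
Its unique bounded fixed point is the optimal value function $V^\star$~\cite[Thm.~3]{Noroozi26}. By~\eqref{eq:contract},
\begin{equation}\label{eq:local}
|(\T W)(\xi)-(\T W')(\xi)|\le\gamma\,|W-W'|_{a\norm{\xi}} .
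\end{equation}

\subsection{Least-squares projections}
Let $E\subset C(\B_1)$ be a finite-dimensional space. Let $\mu$ be a finitely supported probability measure on $\B_1$ such that $\norm{\cdot}_\mu$ is a norm on $E$. With $P_\mu$ the orthogonal projection of $L^2(\mu)$ onto $E$, define
\[
\Lambda(E,\mu):=\max_{|y|\le1}|P_\mu y|_1,\qquad
\Lambda(E):=\inf_\mu\Lambda(E,\mu).
\]

\begin{theorem}\cite{KW}\label{thm:KW}
Let $X$ be compact and let $E\subset C(X)$ have dimension at most $N\ge1$. There is a probability measure $\nu$ with at most $N(N+1)/2$ atoms such that $\max_X|h|\le\sqrt N\,\norm{h}_\nu$ for all $h\in E$.
\end{theorem}

In particular, $\Lambda(E)\le\sqrt{\dim E}$.

\section{Sample Design Problem}
\begin{assumption}\label{ass:features}
The family $\F\subset C(\B_1)$ is a linear space of finite dimension $N\ge1$. Its elements are infinitely differentiable near the origin.
\end{assumption}

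This covers polynomials, trigonometric and Gaussian features, and fixed rectified linear features whose kinks avoid the origin.

A \emph{design} for $\F$ consists of finitely many distinct states $\xi_s\in\B_1$ and weights $w_s>0$ such that only $0\in\F$ vanishes at all $\xi_s$. For a vector $y$ of targets, let $\Pi y$ minimize $\sum_sw_s(W(\xi_s)-y_s)^2$ over $W\in\F$. Starting from $W_0\in\F$, the iteration of~\cite[Algorithm~2]{Noroozi26} with a fixed design is
\begin{equation}\label{eq:iteration}
\begin{aligned}
y_{i,s}&=L(\xi_s,\bu_{i,s})+\gamma(\Clip W_i)(F_M(\xi_s,\bu_{i,s})),\\
W_{i+1}&=\Pi y_i,
\end{aligned}
\end{equation}
where a solver supplies $\bu_{i,s}\in\Adm(\xi_s)$. Here $\Clip$ either clips values to $[0,\bar V]$, with $\bar V\ge|V^\star|_1$, or is the identity. In both cases
\begin{equation}\label{eq:clip}
|\Clip W-\Clip W'|\le|W-W'|,\quad \Clip0=0,\quad \Clip V^\star=V^\star .
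\end{equation}
The solver has \emph{gap} $\delta$ if $y_{i,s}\le(\T\Clip W_i)(\xi_s)+\delta$ for all $i,s$. The minimization is \emph{exact} if $\delta=0$.

Stability of the plant holds for all admissible blocks. We ask for the same property of the iteration.

\begin{definition}\label{def:stab}
Fix $\F$, $a$ and $\gamma$. A design is \emph{stabilizing} if the unclipped iterates~\eqref{eq:iteration} are bounded for every $a$-contractive problem, every $W_0\in\F$ and every choice of admissible blocks.
\end{definition}

Clipping is excluded from the definition because it makes boundedness automatic. Our positive results hold with and without it.

\begin{problem}\label{prob}
Determine the factors $a$ for which a stabilizing design exists for every $\gamma\in(0,1)$, and bound the error of the resulting iteration.
\end{problem}

\section{Graded Sampling and Convergence of Value Iteration}
\subsection{Construction of the samples and weights}
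Let $W^{(j)}\in\Hom_j$ be the Taylor term of degree $j$ of $W$ at the origin. Define
\begin{gather*}
\F^j:=\{W\in\F:W^{(i)}=0\text{ for all }i<j\},\\
E_j:=\{W^{(j)}:W\in\F^j\},\qquad
\theta_0:=\sup_{j\ge0}a^j\Lambda(E_j).
\end{gather*}
The number $\theta_0$ is finite because $\dim E_j\le N$.

For $k\ge1$, choose a complement $\G_j$ of $\F^{j+1}$ in $\F^j$ for each $j\le k$, and set $\G_{k+1}=\F^{k+1}$. Then $\F=\G_0\oplus\dots\oplus\G_{k+1}$, and $U\mapsto U^{(j)}$ maps $\G_j$ bijectively onto $E_j$ for $j\le k$. By Taylor's theorem and finite dimensionality, there is $C\ge1$ such that, for $0<t\le1$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
|U-U^{(j)}|_t&\le Ct^{j+1}|U^{(j)}|_1, &&U\in\G_j,\ j\le k,\\
|U|_t&\le Ct^{k+1}|U|_1, &&U\in\G_{k+1}.
\end{aligned}
\end{equation}

The design has two parts. Inner groups of samples, at widely separated scales, each determine one Taylor form. Outer groups determine the remainder, with weights that grow like $\norm{x}^{-2k}$ towards the origin.

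\medskip
\noindent\textbf{Algorithm 1: Graded sample design}\par\smallskip
\noindent\textit{Input Data:} The norm, the space $\F$, the factor $a$, and numbers $\theta>\theta_1>\theta_0$.
\begin{enumerate}[label=\arabic*.,leftmargin=1.6em]
\item Let $k\ge1$ be the least integer with $a^k\sqrt N\le\theta_1$. Choose $\G_j$ and $C$ as in~\eqref{eq:taylor}. Let $J\ge0$ be the least integer with $Ca^J\le1$.
\item For $0\le j\le k$, choose $\mu_j$ with $a^j\Lambda(E_j,\mu_j)\le\theta_1$. Choose $H\ge\sqrt N$ with $|h|_1\le H\norm{h}_{\mu_j}$ for all $h\in E_j$ and $j\le k$.
\item Set
\begin{gather*}
\zeta=\min\Big\{\frac12,\frac{\theta-\theta_1}{5H}\Big\},\qquad
\tau=\frac{\zeta}{2(k+2)^2H},\\
r_j=\frac{\tau^{2(k-j)+2}\,a^J}{2C^2\sqrt{J+1}}\qquad(0\le j\le k),\\
\beta_{k+1}=1/C,\quad \beta_j=\beta_{j+1}\tau/r_j,\quad \omega_j=\beta_jr_j^{-j}.
\end{gather*}
\item For $0\le j\le k$, form \emph{inner group} $j$. It has radius $r_j$ and amplitude $\omega_j$, and its measure is the image of $\mu_j$ under $v\mapsto r_jv$.
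\item For $0\le l\le J$, form \emph{outer group} $l$. It has radius $a^l$ and amplitude $a^{-kl}$. Its measure $\nu_l$ is given by Theorem~\ref{thm:KW} for the restriction of $\F$ to $\B_{a^l}$.
\item Return the atoms of all groups. An atom $\xi$ of a group $G$ with amplitude $\omega_G$ and measure $\nu_G$ has weight $\omega_G^2\nu_G(\{\xi\})$.
\end{enumerate}
\smallskip

A state that belongs to several groups receives the sum of its weights. In the analysis we list its target once in each group. Let $\varrho_G$ be the radius of $G$ and $y_G$ the corresponding part of $y$. Define
\begin{gather*}
\norm{y}_2^2:=\sum_G\omega_G^2\norm{y_G}_{\nu_G}^2,\qquad
\norm{y}_*^2:=\sum_G\omega_G^2\max|y_G|^2,\\
[W]^2:=\sum_G\omega_G^2|W|_{a\varrho_G}^2 .
\end{gather*}
Then $\norm{y}_2\le\norm{y}_*$, and $\norm{\cdot}_2$ is the norm minimized by the fit. The seminorm $[W]$ measures $W$ on balls that contain all admissible successors of the samples.

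\begin{proposition}\label{prop:fit}
Under Assumption~\ref{ass:features}, Algorithm~1 returns a design for $\F$, and every $y$ satisfies
\begin{equation}\label{eq:fit}
[\Pi y]\le\theta\norm{y}_*,\qquad |\Pi y|_1\le\sqrt N\,\norm{y}_* .
\end{equation}
\end{proposition}
\begin{proof}
Let $SW$ be the vector of values of $W$ at the samples. Outer group $0$ gives $|W|_1\le\sqrt N\norm{SW}_2$ on $\F$. Hence the output is a design. Since $\norm{S\Pi y}_2\le\norm{y}_2$, the second inequality follows.

\emph{Step 1: Relations between the scales.}
We have $r_{j+1}=\tau^{-2}r_j$ and $\beta_{j+1}/\beta_j=r_j/\tau$. Multiplying these ratios between $i$ and $j$ gives
\begin{equation}\label{eq:scales}
\omega_jr_j^i=\tau^{(i-j)^2}\beta_i,\qquad j\le k,\quad i\le k+1 .
\end{equation}
Also $Cr_j\le\tau$, $\tau/r_j\ge a^{-J}$ and $\tau\beta_k\ge2C\sqrt{J+1}$. The last two inequalities imply
\begin{equation}\label{eq:betalarge}
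\tau\beta_i\ge2C\sqrt{J+1}\;a^{-(k-i)J},\qquad i\le k .
\end{equation}

\emph{Step 2: A decoupled sampling map.}
Write $W=U_0+\dots+U_{k+1}$ with $U_j\in\G_j$, and put $h_j=U_j^{(j)}$ for $j\le k$. Let $W_G=h_j$ if $G$ is inner group $j$, and $W_G=U_{k+1}$ if $G$ is an outer group. Let $S_0W$ list the values of $W_G$ on each group $G$. Then
\[
b^2:=\norm{S_0W}_2^2=\sum_{j=0}^k\beta_j^2\norm{h_j}_{\mu_j}^2
+\sum_{l=0}^Ja^{-2kl}\norm{U_{k+1}}_{\nu_l}^2 .
\]
Consequently, $\beta_j|h_j|_1\le Hb$ and $|U_{k+1}|_1\le Hb$. In particular, $S_0$ is injective. We claim that
\begin{equation}\label{eq:decouple}
\Big(\sum_G\omega_G^2|W-W_G|_{\varrho_G}^2\Big)^{1/2}\le\zeta b .
\end{equation}
For inner group $j$ and $i\le k$, $i\ne j$, equations~\eqref{eq:taylor} and~\eqref{eq:scales} give
\begin{align*}
\omega_j|U_j-h_j|_{r_j}&\le Cr_j\beta_j|h_j|_1\le\tau Hb,\\
\omega_j|U_i|_{r_j}&\le(1+Cr_j)\,\omega_jr_j^i|h_i|_1\le2\tau Hb,\\
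\omega_j|U_{k+1}|_{r_j}&\le C\omega_jr_j^{k+1}|U_{k+1}|_1\le\tau Hb .
\end{align*}
Thus each inner group contributes at most $2(k+2)\tau Hb$. For $i\le k$, equation~\eqref{eq:taylor} also gives $|U_i|_t\le2Ct^i|h_i|_1$. Hence, by~\eqref{eq:betalarge},
\[
\Big(\sum_{l=0}^Ja^{-2kl}|U_i|_{a^l}^2\Big)^{1/2}\le\tau\beta_i|h_i|_1\le\tau Hb .
\]
The left side of~\eqref{eq:decouple} is therefore at most $(k+1)(2k+5)\tau Hb\le\zeta b$, as claimed. In particular,
\begin{equation}\label{eq:close}
\norm{SW-S_0W}_2\le\zeta\norm{S_0W}_2\qquad\forall W\in\F .
\end{equation}

\emph{Step 3: The decoupled fit.}
Define a seminorm on $\F$ by
\begin{align*}
[W]_0^2&:=\sum_G\omega_G^2|W_G|_{a\varrho_G}^2\\
&=\sum_{j=0}^k(a^j\beta_j|h_j|_1)^2+\sum_{l=0}^Ja^{-2kl}|U_{k+1}|_{a^{l+1}}^2 .
\end{align*}
Put $U=U_{k+1}$. For $l<J$, outer group $l+1$ gives
\[
a^{-kl}|U|_{a^{l+1}}\le a^k\sqrt N\,a^{-k(l+1)}\norm{U}_{\nu_{l+1}} .
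\]
For $l=J$, equation~\eqref{eq:taylor} and outer group $0$ give
\[
a^{-kJ}|U|_{a^{J+1}}\le Ca^{J+k+1}|U|_1\le a^k\sqrt N\,\norm{U}_{\nu_0}.
\]
Squaring and adding yields
\begin{equation}\label{eq:outer}
\sum_{l=0}^Ja^{-2kl}|U|_{a^{l+1}}^2\le a^{2k}N\sum_{l=0}^Ja^{-2kl}\norm{U}_{\nu_l}^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:crude}
[W]_0\le H\norm{S_0W}_2\qquad\forall W\in\F .
\end{equation}

Let $Z\in\F$ minimize $\norm{y-S_0Z}_2$. This problem separates into one fit for each inner group and one fit for the outer groups together. By step~2 of Algorithm~1, the form $h_j$ of $Z$ satisfies $a^j\beta_j|h_j|_1\le\theta_1\omega_j\max|y_G|$, where $G$ is inner group $j$. The outer part of $S_0Z$ is an orthogonal projection of the outer part of $y$. Together with~\eqref{eq:outer} and $a^k\sqrt N\le\theta_1$, this gives
\begin{equation}\label{eq:Z}
[Z]_0\le\theta_1\norm{y}_* .
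\end{equation}

\emph{Step 4: Comparison of the two fits.}
Let $W=\Pi y$ and $Y=W-Z$. By~\eqref{eq:close} and $\zeta\le1/2$, we have $\norm{S_0W}_2\le2\norm{SW}_2\le2\norm{y}_2$. In the inner product of $\norm{\cdot}_2$, the normal equations give $y-S_0Z\perp S_0Y$ and $y-SW\perp SY$. Therefore
\begin{align*}
\norm{S_0Y}_2^2&=\langle S_0W-y,S_0Y\rangle\\
&=\langle S_0W-SW,S_0Y\rangle\\
&\quad+\langle SW-y,S_0Y-SY\rangle\\
&\le3\zeta\norm{y}_2\norm{S_0Y}_2 .
\end{align*}
Combining~\eqref{eq:decouple}, \eqref{eq:crude} and~\eqref{eq:Z}, we obtain
\begin{align*}
[W]&\le[Z]_0+[Y]_0+\zeta\norm{S_0W}_2\\
&\le(\theta_1+3H\zeta+2\zeta)\norm{y}_*\le\theta\norm{y}_* .\qedhere
\end{align*}
\end{proof}

\subsection{Convergence and error bounds}
Let $\varepsilon_\F:=\min_{W\in\F}|W-V^\star|_1$, and let $\one$ be the vector of ones.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:features} hold, and use the design of Algorithm~1 with $\gamma\theta<1$. For every $a$-contractive problem and every $W_0\in\F$, the following hold with or without clipping.
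\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The iterates are bounded for every choice of admissible blocks.
\item With exact minimization, $|W_i-W_\infty|_1=O((\gamma\theta)^i)$ for some $W_\infty\in\F$ that does not depend on $W_0$.
\item If the solver has gap $\delta$, then
\[
\limsup_{i\to\infty}|W_i-V^\star|_1\le K(\varepsilon_\F+\delta),
\]
where $K:=3\sqrt N\,\norm{\one}_*/(1-\gamma\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:contract}, \eqref{eq:clip} and~\eqref{eq:fit},
\[
\norm{y_{i+1}}_*\le\bar L\norm{\one}_*+\gamma[W_{i+1}]
\le\bar L\norm{\one}_*+\gamma\theta\norm{y_i}_* .
\]
The second inequality in~\eqref{eq:fit} now proves (i).

Equations~\eqref{eq:local} and~\eqref{eq:clip} give
\begin{equation}\label{eq:bell}
\norm{S\T\Clip W-S\T\Clip W'}_*\le\gamma[W-W'] .
\end{equation}
Hence $y\mapsto S\T\Clip\Pi y$ is a $\gamma\theta$-contraction in $\norm{\cdot}_*$, which proves (ii).

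For (iii), let $W^\circ\in\F$ attain $\varepsilon_\F$ and set $e_i=y_i-SW^\circ$. Then $W_{i+1}-W^\circ=\Pi e_i$. Since $\T\Clip V^\star=V^\star$, we have $|\T\Clip W^\circ-W^\circ|_1\le2\varepsilon_\F$. Equations~\eqref{eq:fit} and~\eqref{eq:bell} imply
\[
\norm{e_{i+1}}_*\le\gamma\theta\norm{e_i}_*+(\delta+2\varepsilon_\F)\norm{\one}_* .
\]
Finally, $|W_{i+1}-V^\star|_1\le\sqrt N\norm{e_i}_*+\varepsilon_\F$ and $\norm{\one}_*\ge1$. This proves (iii).
\end{proof}

\section{Contraction Thresholds for Norms and Quadratic Functions}
It remains to bound $\theta_0$. The next lemma is the reason why the number of features drops out.

\begin{lemma}\label{lem:forms}
Let $j\ge0$ and let $E$ be a subspace of $\Hom_j$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For the Euclidean norm, $\Lambda(E)\le\lambda_n^j$.
\item For every norm, $\Lambda(E)\le n^{j/2}$.
\item For the $\ell_1$ norm, $\Lambda(\Hom_j)\le4^j$.
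\end{enumerate}
\end{lemma}
\begin{proof}
Theorem~\ref{thm:KW} and $D_j\le n^j$ prove (ii). They also prove (i) for $j=0$ or $n=1$. Let $n\ge2$.

Suppose that $j\ge3$. The factors in $D_j=\prod_{i=1}^j(n+i-1)/i$ are nonincreasing, so $D_j\le D_3^{j/3}$. For $n=2$, we have $D_3^{1/3}=4^{1/3}<16/\pi^2=\lambda_2^2$. For $n\ge3$, equation~\eqref{eq:watson} gives
\[
D_3^{1/3}\le(n+1)/6^{1/3}\le(2n+1)/\pi\le\lambda_n^2 .
\]
Thus $\sqrt{D_j}\le\lambda_n^j$, and Theorem~\ref{thm:KW} applies.

Suppose that $j\in\{1,2\}$. On the unit sphere, the reproducing kernels of $\Hom_j$ in $L^2(\sigma)$ are
\[
R_1(z,v)=nz^\top v,\quad
R_2(z,v)=\tfrac n2\big((n+2)(z^\top v)^2-1\big),
\]
and $R_j(z,z)=D_j$. The integral $I_j=\int|R_j(z,v)|\,d\sigma(v)$ does not depend on $z$, and $I_1=\lambda_n$.

Fix $\epsilon>0$. By Carath\'eodory's theorem, some finitely supported probability measure $\mu$ on the sphere agrees with $\sigma$ on $\F_4$ and on the functions $|R_j(z,\cdot)|$, for $z$ in a prescribed finite net. The kernels for $\mu$ are then again $R_j$. If the net is fine enough, uniform continuity gives $\Lambda(\Hom_j,\mu)\le I_j+\epsilon$.

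Let $|y|\le1$. Let $f$ and $f_E$ be its projections onto $\Hom_j$ and $E$ in $L^2(\mu)$. Then $f_E$ is also the projection of $f$. For $j=1$,
\[
|f_E|_1=\sqrt n\norm{f_E}_\mu\le\sqrt n\norm{f}_\mu=|f|_1\le\lambda_n+\epsilon .
\]
For $j=2$, we have $\norm{2f_E-f}_\mu=\norm{f}_\mu\le1$, and so $|2f_E-f|_1\le\sqrt{D_2}$. Hence $2|f_E|_1\le I_2+\epsilon+\sqrt{D_2}$. It suffices to show that
\begin{equation}\label{eq:I2}
I_2+\sqrt{D_2}\le2\lambda_n^2 .
\end{equation}
For $n=2$, we have $R_2=1+2\cos2\phi$, where $\phi$ is the angle between $z$ and $v$. Thus $I_2=\frac13+\frac{2\sqrt3}{\pi}$, and $I_2+\sqrt3<3.17<32/\pi^2$.

For $n\ge3$, the density of $v_1$ is a multiple of $(1-t^2)^{(n-3)/2}$. By~\eqref{eq:lambda}, its maximum is $(n-1)\lambda_n/(2n)$. Since $\int R_2\,d\sigma=1$,
\begin{align*}
I_2&=1+n\int\max\{0,1-(n+2)v_1^2\}\,d\sigma\\
&\le1+\frac{2(n-1)\lambda_n}{3\sqrt{n+2}}\le1+0.532\,(n-1.2).
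\end{align*}
The last step uses~\eqref{eq:watson} and
\[
(n-1)\sqrt{\tfrac{n+1}{n+2}}\le n-1-\tfrac{n-1}{2(n+2)}\le n-1.2 .
\]
Moreover, $\sqrt{D_2}\le(n+\frac12)/\sqrt2$. Therefore
\[
I_2+\sqrt{D_2}\le1.24n+0.716\le(4n+2)/\pi
\]
for $n\ge3$, which proves~\eqref{eq:I2} and (i).

For (iii), let $j\ge1$ and interpolate at the points $\alpha/j$, where $\alpha$ ranges over the multi-indices with $|\alpha|=j$. The Lagrange forms are
\[
\ell_\alpha(x)=\prod_{i=1}^n\frac1{\alpha_i!}\prod_{m=0}^{\alpha_i-1}\big(jx_i-m(x_1+\dots+x_n)\big).
\]
For $\norm{x}_1\le1$, each linear factor has modulus at most $j|x_i|+m$. Hence $\sum_\alpha|\ell_\alpha(x)|$ is at most the coefficient of $t^j$ in $\prod_i(1-t)^{-j|x_i|}$. This coefficient is at most $\binom{2j-1}{j}\le4^j$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{ass:features} hold and let $\gamma\in(0,1)$. In each of the following cases, there is a design, depending only on the norm, $\F$, $a$ and $\gamma$, with all the properties in Theorem~\ref{thm:conv}:
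\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item the norm is Euclidean and $a\le1/\lambda_n$;
\item the norm is arbitrary and $a\le1/\sqrt n$;
\item the norm is $\ell_1$, $\F=\F_d$ and $a\le1/4$.
\end{enumerate}
In case (i) with $\F=\F_d$ and $d\ge2$, the design can be chosen with $O(N^2\log^2d)$ samples and
\begin{equation}\label{eq:quasi}
K\le\exp(O(\log^3d)).
\end{equation}
The implied constants depend only on $n$, $a$ and $\gamma$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:forms} gives $\theta_0\le1$ in each case. Fix $1<\theta_1<\theta<1/\gamma$ and apply Theorem~\ref{thm:conv}.

Now let $\F=\F_d$ in case (i). Then $N\le(d+1)^n$ and $k=O(\log d)$. For $j\le2$, choose $\mu_j$ independently of $d$. For $j\ge3$, take it from Theorem~\ref{thm:KW}, which is allowed by the proof of Lemma~\ref{lem:forms}. Then $H=O(\sqrt N)$ and $\log(1/\tau)=O(\log d)$.

Take $\G_j=\Hom_j\cap\F_d$ for $j\le k$, so that the first line of~\eqref{eq:taylor} is trivial. Markov's inequality $\max|p'|\le d^2\max|p|$ on $[-1,1]$~\cite{Cheney}, applied $k+1$ times on each diameter, gives the second line with $C=d^{2k+2}$. Thus $J$ and $\log(1/r_0)$ are $O(\log^2d)$. By~\eqref{eq:scales}, $\omega_j\le\beta_0\le r_0^{-k-1}$. The outer amplitudes are at most $a^{-kJ}$. There are $k+J+2$ groups, each with $O(N^2)$ samples. This proves both estimates.
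\end{proof}

\begin{remark}
Suppose that a constraint-satisfying feedback achieves $\norm{x(t)}\le C_0q^t\norm{x(0)}$ with $C_0\ge1$ and $0<q<1$, and that the intermediate bounds allow this overshoot. One can then impose $a=C_0q^M$. Case (i) holds as soon as
\[
M>\log(C_0\lambda_n)/\log(1/q).
\]
This block length is independent of $\F$ and $\gamma$.
\end{remark}

\begin{remark}
If $V^\star\in\F$, the exact iteration converges to $V^\star$. If $V^\star$ is analytic on a neighborhood of $\B_1$, then $\varepsilon_{\F_d}$ decays geometrically in $d$~\cite{Siciak}. By~\eqref{eq:quasi}, the limits $W_\infty$ then tend to $V^\star$ uniformly as $d\to\infty$. For nonsmooth $V^\star$, the iteration still converges, but its error bound need not be small. The weights span many orders of magnitude, and we do not claim that~\eqref{eq:quasi} is optimal.
\end{remark}

\section{Divergence of Polynomial Value Iteration}
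In this section the norm is Euclidean, $\F=\F_d$ with $d\ge1$, and there is no clipping. For a given design, write $\Pi y=\sum_sy_s\ell_s$ with $\ell_s\in\F_d$. Put $c_s=\nabla\ell_s(0)$ and $t_s=\norm{\xi_s}$.

\subsection{Necessity of the threshold}
\begin{lemma}\label{lem:average}
For every odd univariate polynomial $p$ of degree at most $d$, there is a unit vector $f$ such that
\[
\sum_s|p(t_s)|\,|c_s^\top f|\ge\lambda_n|p'(0)| .
\]
\end{lemma}
\begin{proof}
For $1\le m\le n$, the function $x_m\,p(\norm{x})/\norm{x}$ is a polynomial in $\F_d$. It is therefore reproduced by $\Pi$. Differentiate this identity with respect to $x_m$ at the origin and sum over $m$. This gives
\[
np'(0)=\sum_{s:\,t_s>0}p(t_s)\,c_s^\top\xi_s/t_s .
\]
Hence $\sum_s|p(t_s)|\norm{c_s}\ge n|p'(0)|$. By~\eqref{eq:lambda}, the mean of $|c_s^\top f|$ over unit vectors $f$ is $\lambda_n\norm{c_s}/n$. The claim follows by averaging.
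\end{proof}

\begin{lemma}\label{lem:plant}
Let $\norm{z_s}\le a\norm{\xi_s}$ for all $s$, and define $AW=\sum_sW(z_s)\ell_s$. Suppose that $A$ has a real eigenvalue $\kappa$ with $\gamma|\kappa|>1$. Then there is an $a$-contractive problem with smooth dynamics on which the exact iteration is unbounded for some $W_0$.
\end{lemma}
\begin{proof}
For each $\xi_s\ne0$, choose a smooth function $\phi_s:\R^n\to[0,1]$ with $\phi_s(\xi_s)=1$. Let the supports be disjoint and avoid the origin. Take $M=1$, $\mathcal U=\{0\}$, $\mathcal X=\B_1$, $L=V=\norm{\cdot}^2$ and
\[
g(x,u)=\sum_{s:\,t_s>0}\phi_s(x)\,\frac{\norm{x}}{t_s}\,z_s .
\]
Then $\norm{g(x,u)}\le a\norm{x}$ and $g(\xi_s,0)=z_s$. The iteration is affine with linear part $\gamma A$. If $W$ is an eigenvector for $\kappa$, the runs from $0$ and from $W$ differ by $(\gamma\kappa)^iW$. They cannot both be bounded.
\end{proof}

\begin{theorem}\label{thm:diverge}
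Fix any design for $\F_d$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Consider $x^+=u$ with $M=1$, $\mathcal X=\mathcal U=\B_1$, $V(x)=\norm{x}^2$, $\rho(s)=a^2s$ and $L(\xi,u)=\norm{\xi}^2+\norm{u}^2$. Starting from $W_0=0$, admissible inputs can be chosen so that
\[
\norm{\nabla W_{i+1}(0)}\ge\gamma a\lambda_n\norm{\nabla W_i(0)}>0,\qquad i\ge1 .
\]
In particular, the design is not stabilizing if $\gamma a\lambda_n>1$.
\item Let $d'$ be the largest odd integer not exceeding $d$. If $\gamma a\lambda_n>d'$, then the exact iteration is unbounded for some smooth $a$-contractive problem and some $W_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), the admissible inputs at $\xi_s$ are those with $\norm{u}\le at_s$. By Lemma~\ref{lem:average} with $p(t)=t$, some $s$ has $t_sc_s\ne0$. Changing the first input at that sample from $0$ to $a\xi_s$ changes $\nabla W_1(0)$ by $a^2t_s^2c_s$. We can thus arrange that $\nabla W_1(0)\ne0$.

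Suppose that $\nabla W_i(0)\ne0$, and let $e$ be its direction. Write $W_i(te)=q(t)+p(t)$ with $q$ even and $p$ odd. Then $p'(0)=\norm{\nabla W_i(0)}$. The inputs $u_s=\epsilon_sat_se$, with $\epsilon_s=\pm1$, give
\[
y_{i,s}=(1+a^2)t_s^2+\gamma q(at_s)+\gamma\epsilon_sp(at_s).
\]
Hence $\nabla W_{i+1}(0)=v_0+v$, where $v_0$ does not depend on the signs and $v=\gamma\sum_s\epsilon_sp(at_s)c_s$. By Lemma~\ref{lem:average} for $t\mapsto p(at)$, the signs can be chosen so that $\norm{v}\ge\gamma a\lambda_np'(0)$. Reversing all signs replaces $v$ by $-v$, and one of $v_0\pm v$ has norm at least $\norm{v}$. This proves (i).

For (ii), Bernstein's inequality~\cite{Cheney} gives $p'(0)\le d'\max_{[-1,1]}p$ for every odd $p$ of degree at most $d$. By separation of convex sets, there is a probability measure $\chi$ on $[-1,1]$ with $\int p\,d\chi=p'(0)/d'$ for all such $p$. By Lemma~\ref{lem:average}, choose a unit vector $e$ with $\sum_st_s|c_s^\top e|\ge\lambda_n$. Let $\epsilon_s=\pm1$ satisfy $\epsilon_sc_s^\top e\ge0$, and define
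\[
\bar AW=\sum_s\ell_s\int W(\epsilon_sat_ste)\,d\chi(t).
\]
Write $W(te)=q(t)+p(t)$ as before. The integral for sample $s$ equals
\[
\int q(at_st)\,d\chi(t)+\epsilon_sat_s\,e^\top\nabla W(0)/d' .
\]
The first term is the value at $\xi_s$ of a polynomial in $\norm{x}^2$ that belongs to $\F_d$. This polynomial is reproduced by $\Pi$ and has zero gradient at the origin. Thus $e^\top\nabla(\bar AW)(0)=\kappa\,e^\top\nabla W(0)$ for all $W$, where
\[
\kappa=\frac a{d'}\sum_st_s|c_s^\top e|\ge\frac{a\lambda_n}{d'} .
\]
So $\kappa$ is an eigenvalue of $\bar A$. Let $W$ be a real eigenvector. By the intermediate value theorem, the integral for sample $s$ equals $W(z_s)$ for some $z_s$ with $\norm{z_s}\le at_s$. Then $AW=\kappa W$, and Lemma~\ref{lem:plant} applies.
\end{proof}

Theorems~\ref{thm:threshold} and~\ref{thm:diverge} solve Problem~\ref{prob} for polynomials and a quadratic fs-CLF.

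\begin{corollary}\label{cor:main}
Let the norm be Euclidean, $n,d\ge1$ and $a\in(0,1)$. The following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $a\le1/\lambda_n$.
\item For every $\gamma\in(0,1)$, every $\F$ satisfying Assumption~\ref{ass:features} has a stabilizing design.
\item For every $\gamma\in(0,1)$, the space $\F_d$ has a stabilizing design.
\end{enumerate}
If $d\le2$, they are also equivalent to the following statement. For every $\gamma\in(0,1)$, some design for $\F_d$ makes the exact unclipped iteration converge for all $a$-contractive problems and all $W_0$.
\end{corollary}

\begin{remark}
For $d\ge3$, we have not determined the threshold when the solver is required to be exact. Our results show that $a\le1/\lambda_n$ is sufficient and that $a\le d'/\lambda_n$ is necessary.
\end{remark}

\subsection{Failure of equal weights}
Strong contraction does not suffice if the samples are uniform and equally weighted.

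\begin{proposition}\label{prop:uniform}
Let $n\ge2$ and $a,\gamma\in(0,1)$, and let $d$ be sufficiently large. Draw the samples independently and uniformly from $\B_1$, with equal weights. Almost surely, for every sufficiently large sample count, the exact iteration is unbounded for some smooth $a$-contractive problem and some $W_0$.
\end{proposition}
\begin{proof}
Let $\Pi_d$ be the orthogonal projection onto $\F_d$ for the uniform probability measure on $\B_1$. Let $R\in\F_d$ represent evaluation at the origin. By symmetry, $R$ is a polynomial of degree at most $m=\lfloor d/2\rfloor$ in $t=\norm{x}^2$. It is orthogonal to $t,\dots,t^m$ for the density $\frac n2t^{n/2-1}$ on $[0,1]$, and it has mean one. Rodrigues' formula and $m$ integrations by parts give
\[
R=(-1)^m\binom{m+n/2}{m}P_m^{(0,n/2)}(2t-1),
\]
where $P_m^{(0,n/2)}$ is the Jacobi polynomial.

By Darboux's formula~\cite[Thm.~8.21.8]{Szego}, the integral of $|P_m^{(0,n/2)}|$ over a fixed closed subinterval of $(-1,1)$ has order $m^{-1/2}$. The integral of $|R|$ over the shell $\norm{x}>1/2$ therefore grows at least like $m^{(n-1)/2}$. Let $y$ be the indicator of the part of this shell where $R>0$, or of the part where $R<0$, whichever makes $|(\Pi_dy)(0)|$ larger. Then $|(\Pi_dy)(0)|\to\infty$ as $d\to\infty$.

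Since $\Pi_dy$ has $L^2$ norm at most one, some $z\in\B_{a/2}$ satisfies $|(\Pi_dy)(z)|\le(2/a)^{n/2}$. Thus $|(\Pi_dy)(z)-(\Pi_dy)(0)|>1/\gamma$ for large $d$. Fix such a $d$. By the law of large numbers, the sample fit $W$ of $y$ converges almost surely to $\Pi_dy$. Hence $\kappa:=W(z)-W(0)$ satisfies $\gamma|\kappa|>1$ for all large sample counts.

Put $z_s=y(\xi_s)z$. Then $\norm{z_s}\le a\norm{\xi_s}$ and $W(z_s)=W(0)+\kappa y(\xi_s)$. Consequently, $AW=W(0)+\kappa W$. Since $A$ preserves constants, $W+W(0)/(\kappa-1)$ is an eigenvector for $\kappa$. Lemma~\ref{lem:plant} completes the proof.
\end{proof}

\section{Verification of the Threshold for the Pendulum Benchmark}
The pendulum in~\cite{Noroozi26} has $n=2$ and a quadratic fs-CLF with $\rho(s)=0.98^Ms$. Admissible blocks are constructed there for every $M$. Thus $a^2=0.98^M$, and the threshold is
\[
a^2\le\lambda_2^{-2}=\pi^2/16\approx0.6169 .
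\]
Since $0.98^{23}\approx0.6283$ and $0.98^{24}\approx0.6158$, it holds exactly when $M\ge24$. For these block lengths, Theorem~\ref{thm:threshold} gives a convergent exact iteration for polynomials of any degree. This concerns the offline computation with known dynamics, and does not extend the model-error certificate of~\cite{Noroozi26} to longer blocks.

For the reported values $M=4$ and $\gamma=0.95$, we have $\gamma a\lambda_2>1.16$. By Theorem~\ref{thm:diverge}, no design for $\F_d$, $d\ge1$, is then stabilizing. This does not imply divergence for the pendulum itself, or for the nonnegative fits used in~\cite{Noroozi26}. It shows that, at this block length, the Lyapunov constraint alone cannot guarantee stability of the full polynomial regression.

\end{document}
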